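# The exact pressure of a Hopfield network trained on examples, and the threshold for a single concept

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Hopfield network whose couplings are built from $M$ noisy examples, of quality $r$, of each of $\alpha N$ archetypes. Agliari, Alemanno, Barra and De Marzo computed its pressure under three hypotheses: replica symmetry, independent Gaussian interference, and equal retrieval of the examples of a single archetype. We determine the pressure without any of them, for all $\alpha,\beta,M,r$. We then decide when the third hypothesis is exact at every load and temperature. For large odd $M$ there is a sharp threshold at $Mr^2=s_*\approx0.529$, where $\mathbb E|\sqrt{s_*}+Z|=1$ and $Z$ is standard Gaussian. Above it, the Gibbs measure also concentrates on states of the assumed form. For even $M$ the hypothesis fails whenever $r<1$. The proof combines a representation of Parisi solutions as mixtures of Gaussian smoothings of $|x|$ with a Khintchine-type inequality for noisy examples.

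---

The Hopfield network [1] stores patterns through Hebb's rule, and its phase diagram at extensive load goes back to Amit, Gutfreund and Sompolinsky [2]. It becomes a model of learning when the patterns, now called archetypes, are hidden and only noisy examples enter the couplings. Fontanari [3] studied this model by the replica method and associated concepts with mixtures of the examples of an archetype. A recent replica-symmetric treatment is given in [4].

The main theorem of Agliari, Alemanno, Barra and De Marzo [5, Theorem 1] is an expression for the quenched pressure of this network. It assumes that replica overlaps concentrate. It replaces the examples of all archetypes but one by independent Gaussian patterns. It also assigns one common magnetization $\bar n$ to the examples of the remaining archetype.

The tools needed to drop the first assumption are now available. Non-convex multi-species spin glasses were solved in [6–8], and Hopfield models with Gaussian patterns are treated in [9–11]. For independent binary patterns, Barra and Durante [12] proved that the pressure converges. Ali, Boursier, Chen, Ho, Issa and Mourrat [13], the closest work to ours, identified the limit. They reduce the model to Gaussian patterns in a field generated by finitely many binary ones, and they show that one binary pattern suffices.

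Examples are not independent, so [12, 13] do not apply. More seriously, the last step of [13] uses concavity in the squared field together with the fact that the field of one pattern has constant modulus. The field of a class of examples does not, and a concept has to compete with single examples and with mixtures of several classes. We compute the pressure and then settle this competition, uniformly in load and temperature and whatever the form of replica symmetry breaking.

The next section states the results. In the Supplementary Information, Appendix A proves the formula for the pressure and Appendix B proves the threshold.

## Results

### A. The network and its order parameters

Fix $M\ge2$, $r\in[0,1]$ and $\alpha,\beta>0$, and let $K/N\to\alpha$. Throughout, $Z$ is a standard Gaussian variable independent of everything else.

**Definition 1.** Let $\xi_i^\mu$ and $\chi_i^{\mu a}$, for $i\le N$, $\mu\le K$, $a\le M$, be independent signs with means $0$ and $r$. The examples are $\eta_i^{\mu a}=\xi_i^\mu\chi_i^{\mu a}$. Set
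$$n_{\mu a}(\sigma)=\frac1N\sum_i\eta_i^{\mu a}\sigma_i,\qquad Z_N=\sum_{\sigma\in\{\pm1\}^N}\exp\Big(\frac{\beta N}2\sum_{\mu,a}n_{\mu a}(\sigma)^2\Big).$$
We write $\omega_N$ for the Gibbs measure.

The blocks $\eta_i^\mu\in\{\pm1\}^M$ are independent and centered. The eigenvalues of their covariance, and the corresponding loads, are
$$\lambda=\lambda_1=1+(M-1)r^2,\quad \alpha_1=\alpha;\qquad\lambda_2=1-r^2,\quad\alpha_2=\alpha(M-1).$$
For an array $h\in\mathbb R^{k\times M}$, the *retrieval field* is $X_h=\sum_{\mu\le k,\,a\le M}h_{\mu a}\eta^{\mu a}$, where the $\eta^\mu$ are independent copies of a block.

**Definition 2.** A *path* is a bounded, nonnegative, nondecreasing function on $[0,1)$. Its *law* is the image of Lebesgue measure. For a path $q\le T$, let $\Phi_{T,q}=\phi(0,\cdot)$, where $\phi$ solves the Parisi equation
$$\partial_t\phi+\tfrac12\big(\partial_x^2\phi+\mathrm{Leb}\{q\le t\}\,(\partial_x\phi)^2\big)=0,\qquad\phi(T,x)=\log2\cosh x.$$
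Let $\mathcal Q$ be the set of paths with supremum less than $1$. For $p\in\mathcal Q$ put
$$\mathcal E(p)=\frac12\int_0^1\Big(\frac1{\int_x^1\mathrm{Leb}\{p\le t\}\,dt}-\frac1{1-x}\Big)dx.$$
For an integrable random variable $X$, define
$$\mathcal A(X)=\sup_{\varrho_1,\varrho_2>0}\ \inf_{p^1,p^2\in\mathcal Q}\Big\{\mathbb E\,\Phi_{T,\,T_1p^1+T_2p^2}(X)+\sum_{j=1}^2\alpha_j\Big[\mathcal E(p^j)-\frac{\varrho_j-1-\log\varrho_j}2\Big]\Big\},\tag{1}$$
where $T_j=\beta\alpha_j\lambda_j\varrho_j$ and $T=T_1+T_2$.

In the dual Boltzmann machine, $\varrho_j$ and $p^j$ describe the squared radius and the overlaps of two groups of hidden neurons.

### B. Analytical results

#### 1. Finite dataset size

**Theorem 1.** For all $\alpha,\beta,M,r$, the pressure $N^{-1}\log Z_N$ converges, almost surely and in expectation, to
$$A(\alpha,\beta)=\sup_{k\ge1}\ \sup_{h\in\mathbb R^{k\times M}}\Big\{\mathcal A(X_h)-\frac{|h|^2}{2\beta}\Big\}.\tag{2}$$

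**Remark 1.** The expression of [5] is obtained from the functional in (1)–(2) by three substitutions:

- take $k=1$ and $h_{1a}=\beta\bar n$;
- replace $\lambda_1$ and $\lambda_2$ by $1$;
- take $\varrho_j=\varrho$ and constant paths $p^j=p$, with $\varrho p=\bar p$ and $\varrho(1-p)=[1-\beta(1-\bar q)]^{-1}$.

The second substitution changes the answer even at high temperature.

**Corollary 1.** If $\beta\lambda<1$ and $\sum_j\alpha_j\big(\frac{\beta\lambda_j}{1-\beta\lambda_j}\big)^2\le1$, then
$$A=\log2-\tfrac12\sum_j\alpha_j\log(1-\beta\lambda_j).$$
For $r>0$ this is strictly larger than the ergodic value $\log2-\frac{\alpha M}2\log(1-\beta)$ of [5].

#### 2. Large dataset size

The first substitution expresses the formation of a concept. Let $\mathcal S$ be the set of arrays that are constant on one row $\mu$ and zero on all other rows. Restricting (2) to $\mathcal S$ leaves a single retrieval parameter:
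$$A^{\rm sym}(\alpha,\beta)=\sup_{\bar n\ge0}\Big\{\mathcal A\Big(\beta\bar n\sum_{a=1}^M\chi^a\Big)-\frac{\beta M}2\bar n^2\Big\}.\tag{3}$$
Let $s_*\approx0.529$ be the unique solution of $\mathbb E|\sqrt{s_*}+Z|=1$.

**Theorem 2.**

1. For every $s>s_*$ there is $M_0(s)$ with the following property. If $M\ge M_0(s)$ is odd and $Mr^2\ge s$, then $A=A^{\rm sym}$ for **all** $\alpha,\beta>0$. Moreover, for all $\alpha,\beta,\varepsilon>0$ there is $c>0$ such that, for large $N$,
$$\mathbb E\,\omega_N\big(\mathrm{dist}_\infty(n(\sigma),\mathcal S)>\varepsilon\big)\le e^{-cN}.\tag{4}$$
2. For every $s<s_*$ there is $M_0(s)$ with the following property. If $M\ge M_0(s)$ and $Mr^2\le s$, then $A>A^{\rm sym}$ for every sufficiently large $\beta$ and every $\alpha$ small enough, depending on $\beta$.
3. The conclusion of part 2 holds for every even $M$ and every $r<1$.

**Remark 2.** The crossover $M_\times=(1+r)/r$ of [5] compares two magnetizations within the symmetric branch. Theorem 2 shows that this branch describes equilibrium at all loads and temperatures only from the larger size $M\sim s_*r^{-2}$ onward. The regime $M\asymp r^{-4}$, $r\to0$, studied in [5] falls under part 1 when $M$ is odd.

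**Remark 3.** At $r=1$ the network is the standard Hopfield model at inverse temperature $M\beta$. So (4) also shows that a Gibbs sample of that model has macroscopic overlap with at most one pattern, as anticipated in [13] after Theorem 1.4.

## Conclusions

The three hypotheses of [5] have different status. Replica symmetry is removed by passing to two Parisi paths. Independent interference is inexact even in the ergodic phase. Equal retrieval of one class of examples is exact for large odd $M$ above $s_*r^{-2}$, and it fails below that size and for even $M$.

Our constant $M_0(s)$ comes from compactness and is not explicit. We do not identify the maximizers of (2) in cases 2 and 3. All statements concern equilibrium, not metastable retrieval.

---

# Supplementary Information

## Appendix A: Statistical mechanics of the network

In this appendix, constants $C,c$ may depend on $\alpha,\beta,M,r$. We write $\langle p,q\rangle=\int_0^1pq$.

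### 1. General setting and known results

An *$L$-step path* takes the value $q_\ell$ on $[\ell/L,(\ell+1)/L)$, for $0\le\ell<L$. Put $q_{-1}=0$, and let $y_\ell$ be independent centered Gaussian vectors with covariances $(q_\ell-q_{\ell-1})\mathrm{Id}$. From a function $F_{L-1}$ of their sum, define
$$F_{\ell-1}=\frac L\ell\log\mathbb E_{y_\ell}\exp\Big(\frac\ell LF_\ell\Big),\qquad1\le\ell<L.\tag{5}$$
The *one-body pressure* of a measure $dx$ on $\{x\in\mathbb R^n:|x|^2=n\}$ is $n^{-1}\mathbb EF_0-q_{L-1}/2$, with $F_{L-1}=\log\int e^{x\cdot\sum y_\ell}dx$.

We use two known facts. Our paths are twice those of [13], and our signs are opposite.

**(F1)** ([8, Proposition 7.5], [13, Lemma 2.1].) The one-body pressure of counting measure on a slice of $\{\pm1\}^n$ whose magnetization tends to $m$ converges to
$$\Gamma_m(q)=\inf_{e\in\mathbb R}\{\Phi_{T,q}(e)-T/2-em\},$$
which does not depend on $T\ge\sup q$. This function is continuous and concave in $m\in[-1,1]$, and $\max_m\{\Gamma_m(q)+em\}=\Phi_{T,q}(e)-T/2$. It is $\frac12$-Lipschitz in $q\in L^1$ and convex in the law of $q$. For each $q$ there is a path $z$ such that $\Gamma_m(q')\le\Gamma_m(q)-\langle z,q'-q\rangle$ for all paths $q'$.

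**(F2)** ([7, Lemma 2.9, Propositions 2.8 and 2.11], [13, Lemmas 2.2 and 2.3].) The one-body pressure of the uniform probability on the sphere converges to a function $\Gamma^S(q)$. This function extends to all paths and is concave and $\frac12$-Lipschitz in $L^1$. For $p\in\mathcal Q$,
$$\mathcal E(p)=\sup_q\{\Gamma^S(q)+\tfrac12\langle q,p\rangle\}.$$

### 2. Interpolation for Gaussian examples

Let $A_N^G(X)$ be the expected pressure after two changes. The blocks $\eta_i^\mu$ are replaced by Gaussian blocks with the same covariance, and $\sum_iX_i\sigma_i$ is added to the exponent, with $X_i$ independent copies of $X$.

**Proposition 1.** $A_N^G(X)\to\mathcal A(X)$, uniformly over $\mathbb EX^2\le C$. The supremum in (1) can be restricted to a bounded set of $\varrho$ that does not depend on $X$.

These couplings are orthogonally invariant, a setting treated in [11] with a different formula. We need the form (1), where the field enters only through $\mathbb E\Phi(X)$, so we give a proof. The method is not new. The concentration argument is that of Aronow and Lopatto [14] and of [8]. The adaptive form of Guerra's interpolation [15] follows [10], which builds on [16].

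*Setup.* Suppose first that $X$ takes finitely many values $e_d$ with probabilities $w_d$, and condition on the fields. Diagonalize the block covariance and apply the Hubbard–Stratonovich transformation. This produces standard Gaussian hidden vectors $z^1,z^2$ of dimensions $K$ and $K(M-1)$.

Fix $|z^j|^2=\alpha_j\varrho_jN$. Among the sites with field $e_d$, fix the magnetization, and let it tend to $m_d$. The field term is then constant, and we omit it for now. After rescaling, a configuration is $x=(x^0,x^1,x^2)$ with $x^0=\sigma$ and $|x^j|^2=N$. The exponent is
$$H(x)=\sum_{j=1}^2\sqrt{T_j/N}\;x^0\cdot G_jx^j,$$
where the $G_j$ are independent standard Gaussian matrices.

Give each component $x^j$ its own $L$-step path $q^j$, which sets the covariances of the corresponding components of the $y_\ell$. Apply (5) to
$$F_{L-1}=\log\int e^{\mathcal H(x)}dx,\qquad\mathcal H(x)=\sqrt{1-t}\,H(x)+x\cdot\sum_\ell y_\ell,$$
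and set
$$\varphi(t,q)=\frac1N\mathbb EF_0-\frac12\Big[(1-t)T+\sum_{j=0}^2q^j_{L-1}\Big].$$

Let $\mathbf P$ be the law of $(G,y,x)$ with density
$$\exp\Big(\mathcal H(x)-F_{L-1}+\sum_{\ell\ge1}\frac\ell L(F_\ell-F_{\ell-1})\Big)=\exp\Big(\mathcal H(x)-\frac1L\sum_{\ell=0}^{L-1}F_\ell\Big)\tag{6}$$
with respect to the Gaussian laws and $dx$. Put $\mathcal F_\ell=\sigma(G,y_0,\dots,y_\ell)$ and $u_\ell=\mathbf E[x|\mathcal F_\ell]$. Under $\mathbf E_\ell$, let $x,\tilde x$ be conditionally independent copies given $\mathcal F_\ell$, and put $R_j=x^j\cdot\tilde x^j/N$. Since $u_\ell$ is a martingale,
$$p^j_\ell=\mathbf E_\ell R_j=\mathbf E|u^j_\ell|^2/N$$
defines an $L$-step path with values in $[0,1]$. Gaussian integration by parts, as in [15], gives
$$\partial_{q^j_\ell}\varphi=-\frac{p^j_\ell}{2L},\qquad\partial_t\varphi=\frac1{2L}\sum_\ell\sum_{j=1}^2T_j\,\mathbf E_\ell[R_0R_j].\tag{7}$$

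**Lemma 1.** Let $L=b^2$ with $b$ an integer. Suppose that all increments $q^j_\ell-q^j_{\ell-1}$ are at least $\kappa/L$, and that $N\ge L^2/\kappa$. Then $L^{-1}\sum_\ell\mathbf E_\ell(R_j-p^j_\ell)^2\le30/b$ for each $j$.

*Proof.* The function $F_\ell$ is convex in $(G,Y_\ell)$, where $Y_\ell=y_0+\dots+y_\ell$. Its gradient in $Y_\ell$ is $u_\ell$. Let $D_\ell$ be its Hessian in $Y_\ell$, and let $C_\ell=\mathrm{Cov}(x|\mathcal F_\ell)$. We have $D_{L-1}=C_{L-1}$, and differentiating (5) gives
$$D_\ell=\mathbf E[D_{\ell+1}|\mathcal F_\ell]+\tfrac{\ell+1}L\mathrm{Cov}(u_{\ell+1}|\mathcal F_\ell).$$
Hence $\frac{\ell+1}LC_\ell\le D_\ell\le C_\ell\le3N\,\mathrm{Id}$.

Fix $\ell\le L-2$ and condition on $\mathcal F_\ell$. Let $e$ be a unit top eigenvector of $D_\ell$, with eigenvalue $d$, and let $\Sigma$ be the prior covariance of $y_{\ell+1}$. The law of $Y_{\ell+1}$ is an exponential family in $Y_\ell$, with statistic $\Sigma^{-1}Y_{\ell+1}$ and log-partition function $\frac{\ell+1}LF_\ell+\frac12Y_\ell\cdot\Sigma^{-1}Y_\ell$. Therefore $e\cdot\Sigma^{-1}Y_{\ell+1}$ has variance at most $d+L/\kappa$, and its covariance with $e\cdot u_{\ell+1}$ is $d$. By Cauchy–Schwarz,
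$$\mathbf E\big[|u_{\ell+1}-u_\ell|^2\big|\mathcal F_\ell\big]\ge\frac{d^2}{d+L/\kappa}\ge d-\frac L\kappa.$$
Summing over $\ell$ and adding the last level gives
$$\sum_\ell\mathbf E\|D_\ell\|\le7N.\tag{8}$$

Put $f_\ell=x^j\cdot u^j_\ell/N$. Then
$$\mathbf E_\ell(R_j-p^j_\ell)^2\le\mathrm{Var}f_\ell+\mathbf E\|C_\ell\|/N.$$
Use $\|C_\ell\|\le3N$ for $\ell<b$, and $\|C_\ell\|\le b\|D_\ell\|$ otherwise. By (8), the last term averages to at most $10/b$.

Now split the levels into $b$ consecutive blocks $B$ of length $b$, and let $f_B$ be the average of $f_\ell$ over $B$. Permutations within the field groups and rotations of the spheres act transitively on configurations. Applied jointly to $(G,y,x)$, they preserve $\mathbf P$ and $f_B$. Thus $\mathbf E[f_B|x]$ is constant.

By (6), given $x$, the variables $(G,y)$ have a density $e^{-U}$ with $U$ strongly convex and $\nabla^2U\ge\mathsf K/L$, where $\mathsf K=\nabla^2\sum_{\ell\in B}F_\ell$. Also $\nabla f_B=\mathsf Kv/(bN)$, where $v$ is the direction that shifts $y_0^j$ by $x^j$. The Brascamp–Lieb inequality [17] gives
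$$\mathrm{Var}f_B\le\mathbf E\big[\nabla f_B\cdot(\nabla^2U)^{-1}\nabla f_B\big]\le\frac{L\,\mathbf E[v\cdot\mathsf Kv]}{b^2N^2}\le\frac1N\sum_{\ell\in B}\mathbf E\|D_\ell\|.$$
These bounds sum over $B$ to at most $7$. For $\ell\in B$ we have $\mathbf E(f_\ell-f_B)^2\le\mathbf E|u_{\max B}-u_{\min B}|^2/N$, and these bounds sum over $B$ to at most $3$. Hence $L^{-1}\sum_\ell\mathrm{Var}f_\ell\le20/b$. ∎

*Proof of Proposition 1.* Write $\Gamma=\sum_dw_d\Gamma_{m_d}$. We first show that
$$\lim_N\varphi(0,0)=\inf_{\pi^1,\pi^2\in\mathcal Q}\Big\{\Gamma(T_1\pi^1+T_2\pi^2)+\sum_j\alpha_j\mathcal E(\pi^j)\Big\}.\tag{9}$$

Start from $q^j_\ell(0)=\kappa(\ell+1)/L$. Let $q^j(t)$ move with a velocity $v^j$ that is an $L$-step path and a continuous function of the current $(p^0,p^1,p^2)$. Such a trajectory exists by Peano's construction, because the Euler polygons keep all increments at least $\kappa/L$. At $t=1$ the system factorizes. By (7), Lemma 1, (F1) and (F2),
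$$\varphi(0,0)=\Gamma(\bar v^0)+\sum_{j=1}^2\alpha_j\Gamma^S\Big(\frac{\bar v^j}{\alpha_j}\Big)+\frac12\int_0^1\Big[\sum_{j=0}^2\langle v^j,p^j\rangle-\sum_{j=1}^2T_j\langle p^0,p^j\rangle\Big]dt+\mathrm{err}.\tag{10}$$
Bars denote time averages, and $|\mathrm{err}|\le C(\kappa+1/b)+o_N(1)$, with $C$ depending on $T$. Here the one-body limits are locally uniform in the path, since the one-body pressures are uniformly Lipschitz.

*Upper bound.* Let $\pi^j_L$ be the $L$-step average of $\pi^j$. Take $v^0=\sum_jT_j\pi_L^j$, and $v^j=T_jp^0$ for $j=1,2$. The integral in (10) equals $\sum_{j\ge1}\langle\bar v^j,\pi^j\rangle$. By (F2),
$$\varphi(0,0)\le\Gamma\Big(\sum_jT_j\pi^j_L\Big)+\sum_j\alpha_j\mathcal E(\pi^j)+\mathrm{err}.$$
Let $N\to\infty$, then $L\to\infty$ and $\kappa\to0$.

*Lower bound.* For a number $B>0$, put $\mathcal E_B(p)=\sup_{q\le B}\{\Gamma^S(q)+\frac12\langle q,p\rangle\}$. This is convex and continuous in $p$. Let $V(p)$ maximize
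$$\Gamma^S(q)+\tfrac12\langle q,p\rangle-\kappa\langle q,q\rangle$$
over $L$-step paths $q\le B$. The maximizer is unique, hence continuous in $p$, and it attains $\mathcal E_B(p)$ up to $\kappa B^2+B/L$.

Take $v^0=\sum_{j\ge1}T_jp^j$ and $v^j=\alpha_jV(p^j)$. Concavity of $\Gamma^S$ and convexity of $\mathcal E_B$ turn (10) into
$$\varphi(0,0)\ge\Gamma\Big(\sum_jT_j\bar p^j\Big)+\sum_j\alpha_j\mathcal E_B(\bar p^j)-C(\kappa B^2+B/L)+\mathrm{err}.$$
Bound the first two terms by their minimum over paths with values in $[0,1]$, and take the same limits. These paths form a compact subset of $L^1$. So, as $B\uparrow\infty$, the minimum increases to the minimum with $\mathcal E_\infty=\sup_B\mathcal E_B$.

The function $\mathcal E_\infty$ is convex and nonnegative, vanishes at $0$, and equals $\mathcal E$ on $\mathcal Q$. Replacing $p$ by $(1-\epsilon)p$ therefore shows that $\mathcal Q$ gives the same infimum. This proves (9).

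*Releasing the magnetizations.* There are polynomially many slices, and each log-partition function satisfies Gaussian concentration. So the pressure at fixed $\varrho$ tends to
$$\frac T2+\sup_m\inf_{\pi^1,\pi^2}\Big\{\sum_dw_d\big[\Gamma_{m_d}(T_1\pi^1+T_2\pi^2)+e_dm_d\big]+\sum_j\alpha_j\mathcal E(\pi^j)\Big\}.$$

Following an idea of [18], allow $(\pi^1,\pi^2)$ to have any compactly supported joint law on $[0,1)^2$. Each functional is then evaluated at the quantile function of its argument. For given marginals, the monotone coupling makes $T_1\pi^1+T_2\pi^2$ largest in convex order. If $q'$ dominates $q$ in that order, then $\langle z,q'-q\rangle\ge0$ for every path $z$, so $\Gamma_m(q')\le\Gamma_m(q)$ by (F1). Thus the monotone coupling is optimal for every $m$.

The enlarged functional is convex in the joint law, by (F1) and the convexity of $x\mapsto1/x$. It is continuous and concave in $m$, which ranges over a compact cube. By Fan's minimax theorem [19] we may exchange supremum and infimum. Then (F1) gives
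$$\inf_{\pi^1,\pi^2\in\mathcal Q}\Big\{\mathbb E\Phi_{T,T_1\pi^1+T_2\pi^2}(X)+\sum_j\alpha_j\mathcal E(\pi^j)\Big\}.$$

*Releasing the radii.* The pressure at fixed radii is Lipschitz in $(\sqrt{\varrho_1},\sqrt{\varrho_2})$ with constant $C\max_j\|G_j\|/\sqrt N$, whatever the field. This constant has bounded moments and is bounded with probability tending to one. The large deviation rate of $\varrho_j$ is $\frac{\alpha_j}2(\varrho_j-1-\log\varrho_j)$. Laplace's method gives (1), with the supremum confined to a bounded set independent of $X$.

Finally, $A_N^G$ and $\mathcal A$ are $1$-Lipschitz in the Wasserstein distance $W_1$. The set $\{\mathbb EX^2\le C\}$ has arbitrarily fine finite $W_1$-nets of finitely supported laws. This gives general $X$ and uniformity. ∎

### 3. From Gaussian to binary examples

We separate large from small hidden variables, as is done for independent patterns in [13]. The argument is applied to whole blocks.

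*Proof of Theorem 1.* With $\gamma$ the standard Gaussian measure on $\mathbb R^{K\times M}$,
$$Z_N=\sum_\sigma\int e^{\sqrt{\beta N}\,n(\sigma)\cdot z}\,\gamma(dz).\tag{11}$$
We use two estimates.

*Replacement.* If the integral is restricted to $|z_\mu|\le\Lambda$, the third derivatives of its logarithm in a block $\eta_i^\mu$ are $O(\Lambda^3N^{-3/2})$. By Lindeberg's argument, replacing the blocks of all such rows by Gaussian blocks changes the expected logarithm by $O(\Lambda^3\sqrt N)$.

*Concentration.* By Talagrand's convex distance inequality [20], a convex $C\sqrt N$-Lipschitz function $f$ of the bounded independent blocks satisfies
$$\mathbb P(|f-\mathbb Ef|>\epsilon N)\le Ce^{-c\epsilon^2N}.\tag{12}$$

*Lower bound.* Fix $h\in\mathbb R^{k\times M}$. In the first $k$ rows use $\frac\beta2|n_\mu|^2\ge h_\mu\cdot n_\mu-|h_\mu|^2/(2\beta)$. In the other rows, restrict to $|z_\mu|\le\Lambda$ and replace the blocks by Gaussian ones.

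It remains to remove the cutoff. It subtracts $\sum_{\mu>k}e_\Lambda(w_\mu)$ from the exponent, where $w_\mu=\sqrt{\beta N}n_\mu$ and
$$e_\Lambda(w)=\frac{|w|^2}2-\log\int_{|z|\le\Lambda}e^{w\cdot z}\gamma(dz).$$
This function is nonnegative, is at most $|w|^2/2+C$, and tends to zero locally uniformly as $\Lambda\to\infty$. So $e_\Lambda(w)\le o_\Lambda(1)(1+|w|^4)$.

In the Gaussian model without cutoff, the law of $(w_\mu)_{\mu>k}$ under the averaged Gibbs measure is invariant under rotations of the index $\mu$. Under this law,
$$\mathbb E\sum_\mu|w_\mu|^4\le\frac CK\,\mathbb E\Big(\sum_\mu|w_\mu|^2\Big)^2\le CN,$$
where the last step bounds the operator norm of the pattern matrix. By Jensen's inequality the cutoff costs at most $o_\Lambda(1)N$. Proposition 1 now gives $\liminf N^{-1}\mathbb E\log Z_N\ge A$.

*Upper bound.* For each $a$, the matrix $(\eta_i^{\mu a})_{i,\mu}$ has independent uniform signs as entries. So, outside an event of probability $e^{-cN}$, we have $|n(\sigma)|\le C$ for all $\sigma$. Given $\sigma$, the variable $z$ in (11) is Gaussian with mean $\sqrt{\beta N}n(\sigma)$ and identity covariance. For a suitable $C_1$, we therefore lose at most a factor $2$ by imposing
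$$|z|^2\le C_1N,\qquad|z-\sqrt{\beta N}\,n(\sigma)|_\infty\le N^{1/4}.\tag{13}$$

Take $\Lambda$ large and $k=\lceil C_1N/\Lambda^2\rceil$. Each such $z$ has $|z_\mu|\le\Lambda$ outside some set $I$ of $k$ rows. Approximate $\sqrt{\beta/N}\,z_I$ by a point $h$ of an $\epsilon$-net of the ball of radius $\sqrt{\beta C_1}$. The cell of $h$ lies in a half-space, which bounds its Gaussian measure by $\exp(-N(|h|-\epsilon)_+^2/2\beta)$. Hence
$$Z_N\le2e^{C\epsilon N}\sum_{I,h}e^{-N|h|^2/2\beta}Z_{I,h},\tag{14}$$
where
$$Z_{I,h}=\sum_\sigma e^{Nh\cdot n_I}\int_{|z|^2\le C_1N,\ \max_\mu|z_\mu|\le\Lambda}e^{\sqrt{\beta N}\,n_{I^c}\cdot z}\,\gamma(dz).$$

At fixed $\epsilon$, the number of terms is at most $\binom Kk(C/\epsilon)^{kM}\le e^{o_\Lambda(1)N}$. Each $\log Z_{I,h}$ satisfies (12) with constants independent of $\Lambda$. So for large $\Lambda$, with probability at least $1-e^{-cN}$, all of them are within $\epsilon N$ of their means.

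To bound the means, replace the blocks outside $I$ by Gaussian ones. Then drop the constraints on $z$ and add $k$ Gaussian rows; both steps increase the partition function. This gives
$$\mathbb E\log Z_{I,h}\le NA_N^G(X_h)+O(\Lambda^3\sqrt N).$$
Since $\mathbb EX_h^2\le\lambda\beta C_1$, Proposition 1 applies uniformly. Thus $N^{-1}\log Z_N\le A+C\epsilon$ outside an exponentially unlikely event. As $0\le\log Z_N\le CN^2$, the expectations converge to $A$.

Finally, impose only the first constraint of (13) in (11). The resulting logarithm satisfies (12), and it is within $\log2$ of $\log Z_N$ on the good event. Therefore, for each $\epsilon>0$ and large $N$,
$$\mathbb P\big(|N^{-1}\log Z_N-A|>\epsilon\big)\le e^{-c_\epsilon N}.\tag{15}$$
Almost sure convergence follows. ∎

*Proof of Corollary 1.* For the upper bound take $p^j=0$. Then $\Phi(x)\le\log2+T/2+x^2/2$, while $\mathbb EX_h^2\le|h|^2/\beta$. The resulting bound is maximal at $\varrho_j=(1-\beta\lambda_j)^{-1}$, where it has the stated value.

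For the lower bound take these radii and $h=0$. Write $\mathsf m(t)=\mathrm{Leb}\{q\le t\}$. The control representation of [21] says that
$$\Phi_{T,q}(0)\ge\mathbb E\Big[\log2\cosh Y_T-\frac12\int_0^T\mathsf m\,u^2\,dt\Big]$$
for adapted $|u|\le1$, where $dY=\mathsf m u\,dt+dB$, $Y_0=0$, and $B$ is a Brownian motion. Take $u=\tanh Y$. Itô's formula gives $\mathbb Eu_t^2\le t$ and
$$\Phi_{T,q}(0)\ge\log2+\frac T2-\frac12\int_0^T(1-\mathsf m)\,\mathbb Eu_t^2\,dt\ge\log2+\frac T2-\frac14\langle q,q\rangle.$$
The integrand defining $\mathcal E(p)$ is at least $\int_0^1(p-x)_+$, so $\mathcal E(p)\ge\frac14\langle p,p\rangle$. The hypothesis reads $\sum_jT_j^2/\alpha_j\le1$, and it implies $(\sum_jT_jp^j)^2\le\sum_j\alpha_j(p^j)^2$. So the infimum is attained at $p^j=0$.

The last assertion follows from strict convexity of $-\log(1-\beta x)$ and $\lambda_1+(M-1)\lambda_2=M$. ∎

## Appendix B: Signal and noise in the retrieval field

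### 1. The shape of the Parisi solution

Put $g_v(x)=\mathbb E|x+vZ|$. For $v>0$,
$$g_v''(x)=\sqrt{2/\pi}\,v^{-1}e^{-x^2/2v^2},\qquad g_v=xg_v'+v^2g_v'',\qquad g_v'(x)>xg_v''(x)\ \ (x>0).\tag{16}$$

**Proposition 2.** Every $\Phi_{T,q}$ has the form $c+\int g_v\,\nu(dv)$, where $\nu$ is a probability measure on $[0,\infty)$ with mean at most $1+T$.

For $T=0$ this is the classical fact that the logistic law is a Gaussian scale mixture [22]. We show that the nonlinear flow preserves it.

*Proof.* Let $\mathcal C$ be the class of functions of this form with $\nu$ of finite mean. If $f-f(0)=\int(g_v-g_v(0))\,\nu(dv)$, monotone convergence gives
$$f(0)-\lim_{x\to\infty}(f(x)-x)=\sqrt{2/\pi}\int v\,\nu(dv).\tag{17}$$
Along a uniformly convergent sequence in $\mathcal C$, the measures $\nu$ are therefore tight. Since $g_v(x)-g_v(0)$ is bounded and continuous in $v$, the class $\mathcal C$ is closed under uniform limits.

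By Bernstein's theorem and (17), a smooth even $f$ with $f-|x|$ bounded lies in $\mathcal C$ if $f''$ is a completely monotone function of $x^2$. This holds for $\log2\cosh$, because
$$\cosh^{-2}x=\prod_{n\ge1}\Big(1+\frac{4x^2}{(2n-1)^2\pi^2}\Big)^{-2}.$$

The heat operator $P_\epsilon f=\mathbb Ef(\cdot+\sqrt\epsilon Z)$ maps $g_v$ to $g_{\sqrt{v^2+\epsilon}}$, so it preserves $\mathcal C$. A function $f\in P_\epsilon\mathcal C$ is smooth, and $f''(y)=W(y^2)$ with $W$ completely monotone and $W\le\epsilon^{-1/2}$.

For such $f$ and $0<\tau\le\epsilon<1$, consider
$$H_\tau f(x)=\sup_y\Big\{f(y)-\frac{(y-x)^2}{2\tau}\Big\}.$$
The maximizer solves $x=y-\tau f'(y)$. The function $\overline W(u)=\int_0^1W(t^2u)\,dt$ is completely monotone, and $\overline W(y^2)=f'(y)/y$. Differentiation gives
$$(H_\tau f)''(x)=\frac W{1-\tau W}(y^2),\qquad\frac{d(y^2)}{d(x^2)}=\frac1{(1-\tau W)(1-\tau\overline W)}(y^2)=:J(y^2).$$
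Expanding in geometric series shows that both right-hand sides are completely monotone in $y^2$. The operator
$$-\frac d{d(x^2)}=-J\,\frac d{d(y^2)}$$
preserves complete monotonicity in $y^2$. All its iterates applied to $(H_\tau f)''$ are thus nonnegative. So $(H_\tau f)''$ is completely monotone in $x^2$, and $H_\tau f\in\mathcal C$.

Now let $q$ be a step path. On each step, in reversed time, the Parisi equation reads $\partial_t\phi=\frac12(\phi''+\mathsf m\phi'^2)$ with a constant $\mathsf m\in[0,1]$. Its solution has bounded spatial derivatives of every positive order. With $H_0$ the identity, Taylor's formula gives
$$\|H_{\mathsf m\epsilon}P_\epsilon\phi_t-\phi_{t+\epsilon}\|_\infty=O(\epsilon^2).$$
Both operators are contractions for the uniform distance. Hence $(H_{\mathsf mt/n}P_{t/n})^n\phi_0\to\phi_t$ uniformly, and each step preserves $\mathcal C$. General paths follow by uniform approximation.

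The bound on the mean follows from (17) and $|x|\le\Phi_{T,q}(x)\le|x|+\log2+T/2$. ∎

Thus it suffices to compare retrieval fields through the functions $g_v$. We need two of their properties. The first produces $s_*$, and the second is where parity enters.

**Lemma 2.** Let $Q(y,w)=\mathbb E|\sqrt y+\sqrt wZ|$ on $[0,\infty)^2$. Then $Q$ is strictly increasing and strictly concave in $y$, and $Q^2$ is jointly convex. Moreover, $Q(s,1+w)>Q(1,w)$ for all $s>s_*$ and $w\ge0$.

*Proof.* The first claim follows from (16). Write $g=g_1$ and $\Pi(u)=g(\sqrt u)^2$, so that $Q^2=w\,\Pi(y/w)$. We have $\Pi'(z^2)=gg'/z$. By (16),
$$(gg'/z)'=g''\,(zg-g')/z^2\ge0,$$
because $g'(z)\le zg''(0)=zg(0)\le zg(z)$. So $\Pi$ is convex, and so is $Q^2$.

It follows that $\partial_wQ^2=\Pi(u)-u\Pi'(u)$ is nonincreasing in $u=y/w$. For $s\le1$, the difference $Q^2(s,1+w)-Q^2(1,w)$ is therefore nondecreasing in $w$. It is positive at $w=0$ when $s>s_*$. The case $s>1$ follows by monotonicity. ∎

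**Lemma 3.** For $v\ge0$, $d>0$ and $w\in\mathbb R$,
$$2d\sum_{j\text{ odd}}\big[g_v(jd+w)-g_v(jd)-wg_v'(jd)\big]\le w^2.$$

*Proof.* By scaling and Fatou's lemma, assume $d=1$ and $v>0$. Put $\Theta(y)=\sum_{j\text{ odd}}g_v''(j+y)$. This function is even and $2$-periodic, with mean $1$. It increases on $[0,1]$, being a multiple of the heat kernel on the circle centered at $1$.

The left-hand side equals $w^2+2k(w)$, where $k''=\Theta-1$ and $k(0)=k'(0)=0$. The function $k$ is even and $2$-periodic. On $[0,1]$, its derivative is convex and vanishes at both ends. Hence $k\le0$. ∎

### 2. Network behavior for large datasets

Put $\zeta_\mu=(M\lambda)^{-1/2}\sum_a\eta^{\mu a}$ and $\zeta=\zeta_1$. These variables are independent and symmetric, with variance $1$. For an array $h$ with $|h|=1$, write
$$h_{\mu a}=b_\mu/\sqrt M+\delta_{\mu a},\qquad\sum_a\delta_{\mu a}=0,\qquad\theta=1-\max_\mu b_\mu^2.$$
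Then $|b|^2+|\delta|^2=1$, and $\theta$ is the squared distance from $h$ to $\mathcal S$.

**Proposition 3.** For every $s>s_*$ there are $M_0$ and $c>0$ with the following property. If $M\ge M_0$ is odd and $Mr^2\ge s$, then for all $k$, all unit $h\in\mathbb R^{k\times M}$ and all $v\ge0$,
$$\mathbb Eg_v\big(X_h/\sqrt\lambda\big)\le\mathbb Eg_v(\zeta)-c\,\theta\,(1+v)^{-3}.$$

*Proof.* Write $X=X_h/\sqrt\lambda$. When $\theta=0$ there is equality. If the claim fails, there is a sequence of parameters with $M\to\infty$ odd, $\theta>0$ and
$$\mathbb Eg_v(\zeta)-\mathbb Eg_v(X)\le o(\theta)\,(1+v)^{-3}.\tag{18}$$
We pass to subsequences freely. Assume $Mr^2\to s'\in(s_*,\infty]$ and $v\to v'\in[0,\infty]$. Define $m\in(0,1]$ by $m^2=s'/(1+s')$, with $m=1$ if $s'=\infty$. Then $Mr^2/\lambda\to m^2$ and $1/\lambda\to1-m^2$.

We have
$$X=\sqrt{Mr^2/\lambda}\;U+\lambda^{-1/2}\sum_{\mu,a}h_{\mu a}\xi^\mu(\chi^{\mu a}-r),\qquad U=\sum_\mu b_\mu\xi^\mu.\tag{19}$$
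Both terms are uniformly subgaussian. By homogeneity, $\|X_{h'}/\sqrt\lambda\|_{L^p}\le C_p|h'|$ for every array $h'$, so weak limits below carry all moments. In particular,
$$\zeta\Rightarrow\zeta_\infty=m\xi+\sqrt{1-m^2}\,Z,\qquad\mathbb E\zeta_\infty^4=3-2m^4.$$

By symmetry assume $b_1=\sqrt{1-\theta}$, and write $X=b_1\zeta+W$. Then $\|W\|_{L^p}\le C_p\sqrt\theta$. Let $S=\sum_a\eta^{1a}$. Given $S=j$, the block $\eta^1$ is uniform on a slice of the cube. So $\delta_1\cdot\eta^1$ is conditionally centered, with variance
$$|\delta_1|^2\,\frac{M^2-j^2}{M(M-1)}\le\lambda|\delta_1|^2$$
for large $M$. The other rows are independent of $\eta^1$. Therefore
$$\mathbb E[W|S]=0,\qquad\mathbb E[W^2|S]\le\theta.\tag{20}$$

**Step 1: if $v'<\infty$, then $\theta\to0$.** Call a coordinate large if $|h_{\mu a}|>M^{-1/4}$. There are at most $\sqrt M$ large coordinates, so their joint Euclidean norm is at most $|\delta|+M^{-1/4}$. Let its square tend to $1-\tau$, and let $|b|^2\to t$. Then $t\le\tau$.

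If $m<1$, then $r\to0$. We can couple each $\chi^{\mu a}$ with a uniform sign so that their difference has variance at most $2r$. Up to an error tending to zero in $L^2$, the variables $\xi^\mu(\chi^{\mu a}-r)$ in (19) may thus be replaced by uniform signs independent of each other and of $U$. The central limit theorem for the small coordinates gives
$$X\Rightarrow mU_\infty+\sqrt{1-m^2}\,\big(V+\sqrt\tau Z\big).$$
Here $U_\infty,V,Z$ are independent and centered, with $\mathbb EU_\infty^2=t$ and $\mathbb EV^2=1-\tau$. If $m=1$, the same formula follows directly from (19).

By (18), Jensen's inequality and Lemma 2,
$$\begin{aligned}Q(m^2,1-m^2+v'^2)&\le\mathbb E\,Q\Big(\big(mU_\infty+\sqrt{1-m^2}\,V\big)^2,\ (1-m^2)\tau+v'^2\Big)\\&\le Q\big(m^2\tau+(1-m^2)(1-\tau),\ (1-m^2)\tau+v'^2\big).\end{aligned}$$
The last argument equals
$$\tau\,(m^2,\,1-m^2+v'^2)+(1-\tau)\,(1-m^2,\,v'^2).$$
By Lemma 2 and homogeneity, $Q$ is strictly smaller at the second of these points than at the first. For $m=1$ this is just monotonicity. Convexity of $Q^2$ now forces $\tau=1$.

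Both inequalities are then equalities, and strict monotonicity and concavity force $U_\infty^2=1$. Since $\mathbb EU^4=3|b|^4-2\sum_\mu b_\mu^4$, we get $\sum_\mu b_\mu^4\to1$. Hence $\theta\to0$.

**Step 2: $0<v'<\infty$ is impossible.** The third derivative of $g_v$ is uniformly bounded. By Taylor's formula and (20),
$$\mathbb Eg_v(\zeta)-\mathbb Eg_v(X)\ge\tfrac\theta2\,\mathbb E\big[\zeta g_v'(\zeta)-g_v''(\zeta)\big]-O(\theta^{3/2}).$$
Put $u^2=1-m^2+v'^2$. By Gaussian integration by parts, the expectation tends to $m\,[g_u'(m)-mg_u''(m)]$. This is positive by (16), contradicting (18).

**Step 3: $v'=0$ is impossible.** Convexity gives
$$\mathbb Eg_v(\zeta)-\mathbb Eg_v(b_1\zeta)\ge(1-b_1)\,\mathbb E[\zeta g_v'(b_1\zeta)]=\tfrac\theta2\big(\mathbb E|\zeta_\infty|+o(1)\big).$$
Let $\rho=\sqrt{(1+s')/2\pi}\;e^{-s'/2}$ be the density of $\zeta_\infty$ at zero, with $\rho=0$ if $m=1$. Then $\mathbb E|\zeta_\infty|>2\rho$. Indeed, for $u^2=1-m^2>0$, (16) gives $g_u(m)>g_u''(m)=2\rho$. To contradict (18), it therefore suffices to show that
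$$\mathbb Eg_v(b_1\zeta+W)-\mathbb Eg_v(b_1\zeta)\le(\rho+o(1))\,\theta.\tag{21}$$

Put $d=b_1/\sqrt{M\lambda}$ and
$$\mathcal R_j(w)=g_v(jd+w)-g_v(jd)-wg_v'(jd).$$
This is a nonnegative convex function of $w$. By (20), the left-hand side of (21) equals $\mathbb E\mathcal R_S(W)$. Since $M$ is odd, $S$ is odd. Fix $0<\epsilon<m/2$, and let $J$ be the largest odd integer not exceeding $\epsilon\sqrt{M\lambda}$. Note that $J\le\epsilon M$.

If $|j|>J$, then eventually $|jd|>\epsilon/2$, and
$$\mathcal R_j(w)\le\tfrac12g_v''(\epsilon/4)\,w^2+2|w|\mathbf 1_{|w|>\epsilon/4}.$$
Since $v\to0$ and $\mathbb EW^4=O(\theta^2)$, these values of $S$ contribute $o(\theta)$.

For $|j|\le J$, let $W_j$ have the law of $W$ when $\eta^1$ is uniform on the slice $S=j$. On that slice, $\delta_1\cdot\eta^1$ is twice the sum of $(M+j)/2$ entries of $\delta_1$ sampled without replacement. Sample means form a reverse martingale, so they decrease in convex order with the sample size. Dilating a centered variable increases it in convex order, and independent sums preserve that order. Hence every such $W_j$ is dominated in convex order by
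$$W_*=\frac{1+\epsilon}{1-\epsilon}\,W_{-J}.$$

Stirling's formula and Pinsker's inequality give, for $|j|\le J$,
$$\frac{\mathbb P(S=j)}{2d}\le(1+o(1))\sqrt{\frac\lambda{2\pi(1-\epsilon^2)}}\;e^{-(r\sqrt M-\epsilon\sqrt\lambda)^2/2}.$$
The right-hand side has a limit $\rho_\epsilon$, and $\rho_\epsilon\to\rho$ as $\epsilon\to0$. By Lemma 3,
$$\sum_{|j|\le J}\mathbb P(S=j)\,\mathbb E\mathcal R_j(W_j)\le(\rho_\epsilon+o(1))\,2d\sum_{j\text{ odd}}\mathbb E\mathcal R_j(W_*)\le(\rho_\epsilon+o(1))\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2\theta.$$
Letting $\epsilon\to0$ proves (21).

**Step 4: $v'=\infty$ is impossible.** Write
$$g_v(x)=g_v(0)+\sqrt{2/\pi}\,v^{-3}\big[v^2x^2/2-\Psi(x)\big].$$
Then $\Psi(0)=\Psi'(0)=0$ and $\Psi''(x)=v^2(1-e^{-x^2/2v^2})$. So $\Psi$ is convex and $|\Psi'''(x)|\le|x|$. Also, $\Psi$ and its first two derivatives converge locally uniformly to those of $x^4/24$, with polynomial bounds.

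We have $1-\mathbb EX^2=|\delta|^2Mr^2/\lambda$. The conditional mean of $X$ given all the $\zeta_\mu$ is $X_0=\sum_\mu b_\mu\zeta_\mu$. By Jensen's inequality, (18) implies
$$\frac{v^2Mr^2}{2\lambda}|\delta|^2+\mathbb E\Psi(X_0)-\mathbb E\Psi(\zeta)\le o(\theta).\tag{22}$$
This forces $|\delta|\to0$. Then $\mathbb EX_0^4-\mathbb E\zeta^4=2m^4(1-\sum_\mu b_\mu^4)+o(1)$, so (22) also forces $\theta\to0$.

The variable $X_0-b_1\zeta$ is centered and independent of $\zeta$, with variance $\theta-|\delta|^2$. Taylor's formula gives
$$\mathbb E\Psi(X_0)-\mathbb E\Psi(\zeta)=-\frac\theta2\cdot\frac{3-2m^4}6+\frac{\theta-|\delta|^2}4+o(\theta)=\frac{m^4\theta}6-\frac{|\delta|^2}4+o(\theta).$$
Since $v\to\infty$, this contradicts (22). All values of $v'$ are excluded. ∎

*Proof of Theorem 2, part 1.* Let $h\ne0$ and $t=\sqrt\lambda\,|h|$, and let $\theta$ correspond to $h/|h|$. We have $g_v(tx)=t\,g_{v/t}(x)$. Propositions 2 and 3 and Jensen's inequality give, for every $T$ and $q$,
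$$\mathbb E\Phi_{T,q}(t\zeta)-\mathbb E\Phi_{T,q}(X_h)\ge c\,\theta\int\frac{t^4\,\nu(dv)}{(t+v)^3}\ge\frac{c\,\theta\,t^4}{(t+1+T)^3}.$$
By Proposition 1, only bounded $T$ matter in (1).

Up to a sign, $t\zeta$ is the field in (3) with $\bar n=|h|/(\beta\sqrt M)$. The sign is irrelevant because $\Phi_{T,q}$ is even. Also $|h|^2/2\beta=\beta M\bar n^2/2$ and $\theta t^4\ge\mathrm{dist}(h,\mathcal S)^4$. Therefore
$$\mathcal A(X_h)-\frac{|h|^2}{2\beta}\le A^{\rm sym}-\frac{c\;\mathrm{dist}(h,\mathcal S)^4}{(\sqrt\lambda\,|h|+C)^3},\tag{23}$$
with constants independent of $k$. This proves $A=A^{\rm sym}$.

For (4), repeat the derivation of (14), summing only over those $\sigma$ with $\mathrm{dist}_\infty(n(\sigma),\mathcal S)>\varepsilon$. By (13), the net point $h$, extended by zero outside $I$, is within $\epsilon+o(1)$ of $\beta n(\sigma)$ in supremum norm. If the mesh $\epsilon$ is less than $\beta\varepsilon/4$, only points with $\mathrm{dist}(h,\mathcal S)\ge\beta\varepsilon/2$ occur.

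These points satisfy $|h|^2\le\beta C_1$, so (23) gives a gap $c'>0$ that does not depend on $\epsilon$ or $\Lambda$. Take $\epsilon$ small and then $\Lambda$ large. Outside an exponentially unlikely event, the restricted partition function is at most $e^{N(A-c'/2)}$. Together with (15), this gives (4). ∎

### 3. Network behavior at low load and low noise

*Proof of Theorem 2, parts 2 and 3.* Define
$$\kappa=\sup_k\sup_{|h|=1}\mathbb E\big|X_h/\sqrt\lambda\big|,\qquad\kappa_{\rm sym}=\max_{0\le w\le1}\mathbb E\big|\sqrt{1-w}\,\zeta+\sqrt w\,Z\big|.$$
We first show that it suffices to prove $\kappa>\kappa_{\rm sym}$.

The Hebbian exponent is nonnegative, so $\mathcal A(X)\ge\mathbb E|X|$ by Proposition 1. Optimizing over $|h|$ in (2) gives $A\ge\beta\lambda\kappa^2/2$ for every $\alpha$.

To bound $A^{\rm sym}$, take $p^j\equiv1-\epsilon$ in (1). Then $\Phi\le\log2+g_{\sqrt T}+\epsilon T/2$. Since $\sum_j\alpha_j\varrho_j\ge T/(\beta\lambda)$, the remaining terms of (1) total at most $C_\epsilon\alpha M-(1-\epsilon)T/(2\beta\lambda)$. The field $t\zeta$ costs $t^2/(2\beta\lambda)$. With $u^2=t^2+T$, we obtain
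$$A^{\rm sym}\le\log2+C_\epsilon\alpha M+\sup_{u\ge0}\Big\{\kappa_{\rm sym}u-\Big(\frac{1-\epsilon}{\beta\lambda}-\epsilon\Big)\frac{u^2}2\Big\}.$$
Hence $\limsup_{\alpha\to0}A^{\rm sym}\le\log2+\beta\lambda\kappa_{\rm sym}^2/2$. If $\kappa>\kappa_{\rm sym}$, this is less than $\beta\lambda\kappa^2/2$ for all large $\beta$.

*Part 2.* Retrieving a single example shows that $\sqrt\lambda\,\kappa\ge1$. Consider any sequence with $M\to\infty$ and $Mr^2\to s'\le s$. Uniformly in $w$, the law of $\sqrt\lambda(\sqrt{1-w}\,\zeta+\sqrt wZ)$ converges in $W_1$ to that of
$$\sqrt{s'}\big(\sqrt{1-w}\,\xi+\sqrt w\,Z\big)+Z',$$
where $Z'$ is another independent standard Gaussian. By concavity of $Q$ in its first argument, $\limsup\sqrt\lambda\,\kappa_{\rm sym}\le Q(s',1)<1$. So $\kappa>\kappa_{\rm sym}$ for all large $M$, uniformly in $Mr^2\le s$.

*Part 3.* For even $M$ and $r<1$ we have $\mathbb P(\zeta=0)>0$, and
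$$\mathbb E\big|\sqrt{1-w}\,\zeta+\sqrt wZ\big|\ge\sqrt{1-w}\;\mathbb E|\zeta|+\mathbb P(\zeta=0)\sqrt{2w/\pi}.$$
So $\kappa_{\rm sym}$ is attained at some $w_0>0$.

Put $\psi(w)=\mathbb E|\sqrt{1-w_0}\,\zeta+\sqrt wZ|$ for $w>0$. By homogeneity, $\psi(w)^2\le\kappa_{\rm sym}^2(1-w_0+w)$, with equality at $w_0$. Hence $(\psi^2)''(w_0)\le0$. Since $\psi'>0$, we get $\psi''(w_0)<0$.

The fourth cumulant of $\zeta$ is negative:
$$(M\lambda)^2(\mathbb E\zeta^4-3)=-2M^4r^4-M(1-r^2)\big[(8M-6)r^2+2\big]<0.$$
Now replace a Gaussian component of variance $\epsilon^2$ by $\epsilon\zeta_2$. Both variables are symmetric with the same variance. Taylor's formula and the heat equation give
$$\mathbb E\big|\sqrt{1-w_0}\,\zeta+\epsilon\zeta_2+\sqrt{w_0-\epsilon^2}\,Z\big|=\kappa_{\rm sym}+\frac{\epsilon^4}6(\mathbb E\zeta^4-3)\,\psi''(w_0)+O(\epsilon^6),$$
which exceeds $\kappa_{\rm sym}$ for small $\epsilon$. The left-hand side is at most $\kappa$, because $Z$ is the $W_1$-limit of $k^{-1/2}(\zeta_3+\dots+\zeta_{k+2})$. Hence $\kappa>\kappa_{\rm sym}$. ∎
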